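# A Short Proof That Perron's Covariance Estimator Is Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

Perron constructed an orthogonally equivariant estimator of $\Sigma$ from $S\sim W_p(\Sigma,n)$, $n\ge p$, which is minimax under the entropy loss, preserves the order of the sample eigenvalues and shrinks them towards each other. We prove this theorem without Stein's unbiased estimator of the risk. The estimator is a weighted sum of Schur complements of $S$, and minimaxity follows from the inequalities of Chebyshev and Jensen. One quadratic identity gives the positivity of the eigenvalue weights and the ordering property. Perron's results for his larger family of estimators are also recovered under his conditions. Stein's formula is needed only for the minimaxity criterion of that family.

*Key words and phrases:* Chebyshev's inequality, entropy loss, equivariant, minimax, Schur complement, volume sampling.

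## 1. Introduction

Suppose that $S\sim W_p(\Sigma,n)$ with $\Sigma$ positive definite and $n\ge p$, so that the density of $S$ on the positive definite matrices is proportional to
$$(\det S)^{(n-p-1)/2}\exp\{-\operatorname{tr}(\Sigma^{-1}S)/2\}. \tag{1.1}$$
We estimate $\Sigma$ under the entropy loss
$$\mathcal L_0(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-p.$$
Write $S=CC^t$ with $C$ lower triangular. It is classical (James and Stein 1961) that $\hat\Sigma^M=C\operatorname{diag}(d)C^t$ is minimax, with finite constant risk, when
$$d_k=(n+p+1-2k)^{-1},\qquad k=1,\dots,p. \tag{1.2}$$
All statements about risk refer to $\mathcal L_0$ and to this $d$. Elsewhere $d$ may be any positive vector. We assume $p\ge2$, since for $p=1$ all the estimators below equal $\hat\Sigma^M$.

Averaging $\hat\Sigma^M$ over the orthogonal group improves it (Eaton 1970, Sharma and Krishnamoorthy 1983, Takemura 1984), but the average is hard to compute for $p>2$. The explicit minimax estimators of Stein (1977) and of Dey and Srinivasan (1985) can reverse the order of the eigenvalues. Perron (1990, 1992) avoided both drawbacks as follows.

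Let $e_k$ be the $k$th elementary symmetric polynomial, with $e_0=1$ and with $e_k=0$ when $k$ is negative or exceeds the number of variables. For $x\in(0,\infty)^p$, let $x_{(i)}$ and $x_{(ij)}$ denote $x$ with the indicated coordinates deleted, and put
$$u_{ik}(x)=\frac{e_k(x_{(i)})}{e_k(x)}\quad(0\le k\le p),\qquad w_{ik}=u_{i,k-1}-u_{ik},\qquad \Psi_i=\sum_{k=1}^p w_{ik}d_k .$$
If $S=R\operatorname{diag}(\ell)R^t$ with $R$ orthogonal and $\ell_1\ge\dots\ge\ell_p$, his estimator is
$$\hat\Sigma^I=R\operatorname{diag}(\varphi^I)R^t,\qquad \varphi_i^I=\ell_i\Psi_i(\ell).$$

**Theorem (Perron).** *With $d$ given by (1.2), $\hat\Sigma^I$ has smaller risk than $\hat\Sigma^M$ at every $\Sigma$, and so is minimax. Moreover $d_1\le\Psi_1(\ell)\le\dots\le\Psi_p(\ell)\le d_p$ (shrinkage), and $\varphi_i^I\ge\varphi_j^I$ exactly when $\ell_i\ge\ell_j$ (ordering).*

The only earlier proof known to us is Perron's. It starts from the unbiased risk estimator of Stein (1977), which rests on integration by parts and the calculus of eigenvalues, and evaluates the derivatives and divided differences appearing there. The sign of the $w_{ik}$ comes from a combinatorial expansion with Catalan coefficients.

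Our proof uses none of these. In section 2 we observe that $\hat\Sigma^M$ is built from the residual matrices left by regression on the first $k$ variables. The estimator $\hat\Sigma^I$ is built in the same way, except that the $k$ variables are chosen at random with probability proportional to their principal minor. Scaling up a residual makes it less likely to be chosen, and in section 3 this bounds the trace term of the risk directly. The only statistical result quoted in the proof is the minimaxity of $\hat\Sigma^M$.

Section 4 treats Perron's family $\hat\Sigma^h$ and is not needed for the theorem above. Results in sections 3 and 4 are numbered as in Perron (1990).

## 2. A representation for $\hat\Sigma^I$

Put $d_0=0$ and $c_k=d_{k+1}-d_k$. Since $u_{ip}=0$, summation by parts gives
$$\Psi_i=\sum_{k=0}^{p-1}c_ku_{ik}. \tag{2.1}$$
For $A\subset\{1,\dots,p\}$ with $|A|=k$, define
$$Z_A=S-S_{\cdot A}S_{AA}^{-1}S_{A\cdot},\qquad \pi_A=\frac{\det S_{AA}}{e_k(\ell)},$$
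where subscripts select rows and columns, $Z_\emptyset=S$ and $\pi_\emptyset=1$. Thus $Z_A$ is the Schur complement of $S_{AA}$, padded with zeros in the rows and columns of $A$. The principal minors of order $k$ add up to $e_k(\ell)$, so $\sum_{|A|=k}\pi_A=1$.

**Theorem 2.1.**
$$\hat\Sigma^M=\sum_{k=0}^{p-1}c_kZ_{\{1,\dots,k\}},\qquad \hat\Sigma^I=\sum_{k=0}^{p-1}c_k\sum_{|A|=k}\pi_AZ_A .$$

*Proof.* If $C_j$ is the $j$th column of the triangular matrix $C$, then $Z_{\{1,\dots,k\}}=\sum_{j>k}C_jC_j^t$. This gives the first formula.

For $v\in\mathbb R^p$ and $z>0$, consider
$$F(z)=\det\begin{pmatrix}I+zS& zSv\\ v^tS& v^tSv\end{pmatrix}.$$
Split off $\operatorname{diag}(1,\dots,1,0)$ and expand by multilinearity. The result is the sum of those principal minors of the remaining matrix that contain the last index, that is,
$$F(z)=\sum_A z^{|A|}\det (S_{AA})\,v^tZ_Av .$$
On the other hand, eliminating the block $I+zS$ gives
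$$F(z)=\det(I+zS)\,v^tS(I+zS)^{-1}v=v^tR\operatorname{diag}\Big(\ell_i\prod_{j\ne i}(1+z\ell_j)\Big)R^tv .$$
Compare the coefficients of $z^k$ and divide by $e_k(\ell)$. As $v$ is arbitrary,
$$\sum_{|A|=k}\pi_AZ_A=R\operatorname{diag}\big(\ell_iu_{ik}(\ell)\big)R^t. \tag{2.2}$$
Now apply (2.1). □

The probabilities $\pi_A$ are those of volume sampling (Deshpande, Rademacher, Vempala and Wang 2006), and identity (2.2) is known in that setting. Its trace is theorem 1 of Hegland and de Hoog (2020), and its generating function form is corollary 2 of Fanuel, Schreurs and Suykens (2020). What we add is the link with $\hat\Sigma^I$ and the resulting risk bound.

*Example.* For $p=2$ the representation reads $\hat\Sigma^I=d_1S+(d_2-d_1)(\det S/\operatorname{tr}S)\,I$.

## 3. Minimaxity of $\hat\Sigma^I$

The first three theorems follow from two formulas for $u_{ik}$ and $w_{ik}$. These are proved in lemma 5.1 of the appendix.

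**Theorem 3.1.** *For every $x\in(0,\infty)^p$ the matrix $(w_{ik}(x))$ is doubly stochastic, and its first and last columns are positive.*

*Proof.* The signs are given by lemma 5.1b). Each row adds up to $u_{i0}-u_{ip}=1$. Each monomial of $e_k$ omits $p-k$ variables, so $\sum_iu_{ik}=p-k$ and each column adds up to $1$. □

**Theorem 3.2 (shrinkage).** *For nondecreasing $d$ we have $d_1\le\Psi_1(\ell)\le\dots\le\Psi_p(\ell)\le d_p$.*

*Proof.* The outer bounds follow from theorem 3.1. By (2.1) and lemma 5.1a),
$$\Psi_j(x)-\Psi_i(x)=(x_i-x_j)\kappa_{ij},\qquad \kappa_{ij}=\sum_{k=1}^{p-1}c_k\frac{e_{k-1}(x_{(ij)})}{e_k(x)}, \tag{3.1}$$
and $\kappa_{ij}\ge0$. □

**Theorem 3.3 (ordering).** *The inequalities $\varphi^I_i\ge\varphi_j^I$ and $\ell_i\ge\ell_j$ are equivalent.*

*Proof.* By lemma 5.1b) with $x=\ell$,
$$\varphi_i^I-\varphi_j^I=(\ell_i-\ell_j)\sum_{k=1}^pd_k\,\frac{\alpha_k(\ell_i+\ell_j)+\beta_k\ell_i\ell_j}{e_{k-1}(\ell)\,e_k(\ell)},$$
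where $\alpha_k,\beta_k\ge0$ and $\alpha_1>0$. □

**Theorem 3.4.** *The risk of $\hat\Sigma^I$ is smaller than that of $\hat\Sigma^M$ at every $\Sigma$. In particular $\hat\Sigma^I$ is minimax.*

*Proof.* By theorem 3.1, the strict concavity of the logarithm and $d_1\neq d_p$,
$$\sum_i\log\Psi_i(x)>\sum_i\sum_kw_{ik}(x)\log d_k=\sum_k\log d_k\qquad\text{for all }x. \tag{3.2}$$
Hence $\det\hat\Sigma^I>\det\hat\Sigma^M$, and it remains to show that $E\operatorname{tr}(\Sigma^{-1}\hat\Sigma^I)\le E\operatorname{tr}(\Sigma^{-1}\hat\Sigma^M)$.

Fix $A$ with $|A|=k<p$. Put $q=p-k$ and $m_k=(n-k)(p-k)$, and write
$$S=N+T_AV,\qquad N=S_{\cdot A}S_{AA}^{-1}S_{A\cdot},\qquad T_A=\operatorname{tr}(\Sigma^{-1}Z_A),\qquad V=Z_A/T_A .$$
Condition on the rows $S_{A\cdot}$, which determine $N$. The nonzero $q\times q$ block $Y$ of $Z_A$ is then a translate of the corresponding block of $S$, and $\det S=\det S_{AA}\det Y$. By (1.1), $Y$ has density proportional to $(\det Y)^{(n-p-1)/2}e^{-T_A/2}$ on the positive definite cone, which has dimension $q(q+1)/2$. Condition also on the direction $V$. In polar coordinates, $T_A$ has density proportional to
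$$T^{q(n-p-1)/2}\,T^{q(q+1)/2-1}e^{-T/2}=T^{m_k/2-1}e^{-T/2}.$$
So $T_A$ is conditionally $\chi^2_{m_k}$, with mean $m_k$.

Under the same conditioning, $\pi_A$ is a nonincreasing function $\pi(T_A)$. Indeed its numerator is fixed, and the eigenvalues of $N+T_AV$ are nondecreasing in $T_A$ because $V$ is positive semidefinite. Therefore
$$(T_A-m_k)\,\pi(T_A)\le(T_A-m_k)\,\pi(m_k),$$
and the right side has conditional mean zero. This is Chebyshev's argument for monotone functions, and it gives
$$E[\pi_AT_A]\le m_kE[\pi_A].$$
Sum over $A$. Since $\sum_{|A|=k}\pi_A=1$, $c_k>0$ and $ET_{\{1,\dots,k\}}=m_k$, theorem 2.1 yields
$$E\operatorname{tr}(\Sigma^{-1}\hat\Sigma^I)\le\sum_{k=0}^{p-1}c_km_k=E\operatorname{tr}(\Sigma^{-1}\hat\Sigma^M). \qquad\square$$

This completes the proof of the theorem stated in the introduction.

## 4. The family $\hat\Sigma^h$

Given $h:(0,\infty)\to(0,\infty)$, put $h_i=h(\ell_i)$ and
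$$\Psi_i^h(\ell)=\Psi_i(h_1,\dots,h_p),\qquad \varphi_i^h=\ell_i\Psi_i^h,\qquad \hat\Sigma^h=R\operatorname{diag}(\varphi^h)R^t.$$
In this section all functions of $x$ are evaluated at $x=(h_1,\dots,h_p)$.

**Theorem 4.1.** *Whatever $h$ is, the weights $w_{ik}$ of $\hat\Sigma^h$ form a doubly stochastic matrix.*

**Theorem 4.2.** *The inequalities $d_1\le\Psi_1^h\le\dots\le\Psi_p^h\le d_p$ hold for all nondecreasing $d$ and all $\ell_1\ge\dots\ge\ell_p$ exactly when $h$ is nondecreasing.*

Theorem 4.1 is contained in theorem 3.1. Theorem 4.2 follows from it and from (3.1), where $\kappa_{ij}\ge 0$, with strict inequality when $d_1<d_p$.

**Theorem 4.3.** *Suppose that $yh(y)$ and $y/h(y)$ are nondecreasing. Then $\varphi_i^h\ge\varphi_j^h$ exactly when $\ell_i\ge\ell_j$.*

*Proof.* By lemma 5.1b), $e_{k-1}(x)e_k(x)(\ell_iw_{ik}-\ell_jw_{jk})$ equals
$$\alpha_k(\ell_ih_i-\ell_jh_j)+\beta_kh_ih_j(\ell_i-\ell_j)+\gamma_kh_i^2h_j^2\Big(\frac{\ell_i}{h_i}-\frac{\ell_j}{h_j}\Big).$$
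The three differences vanish if $\ell_i=\ell_j$ and are nonnegative if $\ell_i>\ell_j$. In the latter case the first or the third is positive, because $yh(y)\cdot y/h(y)=y^2$. Since $\alpha_1>0$ and $\gamma_p>0$, we then have $\varphi_i^h>\varphi_j^h$. □

For differentiable $h$ and distinct $\ell_i$, write $\partial_i=\partial/\partial\ell_i$ and define the symmetric function
$$J(\ell)=\sum_i\ell_i\partial_i\Psi_i^h+\sum_{i<j}\kappa_{ij}\frac{\ell_ih_j-\ell_jh_i}{\ell_i-\ell_j}.$$
By (3.1), $\kappa_{ij}$ is the quotient $-(\Psi_i^h-\Psi_j^h)/(h_i-h_j)$, extended by continuity. Thus $J\le0$ is Perron's condition for minimaxity. It is a condition on the terms of Stein's formula, so for this one result we keep Perron's route and only shorten the algebra. We derive the formula by integrating by parts in the eigenvalues, as in Sheena (1995).

**Theorem 4.4.** *If $h$ is differentiable and $J(\ell)\le0$ whenever the $\ell_i$ are distinct, then $\hat\Sigma^h$ has smaller risk than $\hat\Sigma^M$ at every $\Sigma$, and so is minimax.*

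*Proof.* Since $m_{k-1}-m_k=1/d_k$ and $m_p=0$, we have $\sum_kc_km_k=p$. By (3.2) it is therefore enough to show that $\tau=\operatorname{tr}(\Sigma^{-1}\hat\Sigma^h)$ has mean at most $p$.

Randomize the order of the eigenvalues and the signs of the eigenvectors. Lebesgue measure on $S$ then corresponds to a constant multiple of $\prod_{i<j}|\ell_i-\ell_j|\,d\ell\,dR$, with $dR$ the Haar measure (Muirhead 1982, section 3.2). Given $R$, the density of $\ell$ on $(0,\infty)^p$ is thus
$$\rho(\ell)\propto\prod_i\ell_i^{(n-p-1)/2}e^{-a_i\ell_i/2}\prod_{i<j}|\ell_i-\ell_j|,\qquad a_i=(R^t\Sigma^{-1}R)_{ii}.$$
As $\tau=\sum_ia_i\varphi_i^h$, differentiation gives, almost everywhere,
$$\frac2\rho\sum_i\partial_i(\varphi_i^h\rho)=(n-p+1)\sum_i\Psi_i^h+2\sum_i\ell_i\partial_i\Psi_i^h+2\sum_{i<j}\frac{\varphi_i^h-\varphi_j^h}{\ell_i-\ell_j}-\tau. \tag{4.1}$$
By (2.1) and lemma 5.1a),
$$\frac{\varphi_i^h-\varphi_j^h}{\ell_i-\ell_j}=\sum_{k=0}^{p-1}c_k\frac{e_k(x_{(ij)})}{e_k(x)}+\kappa_{ij}\frac{\ell_ih_j-\ell_jh_i}{\ell_i-\ell_j}.$$
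Each monomial of $e_k$ omits $p-k$ variables and $\binom{p-k}{2}$ pairs of variables. So the right side of (4.1) is
$$\sum_kc_k(p-k)\{(n-p+1)+(p-k-1)\}+2J-\tau=p+2J-\tau\le p-\tau.$$

Let $\eta_s(\ell)=\prod_i(1-|\log\ell_i|/s)_+$. This function is Lipschitz with compact support, increases to $1$ as $s\to\infty$, and satisfies $|\ell_i\partial_i\eta_s|\le1/s$. The density $\rho$ is locally Lipschitz, and $h$ is locally absolutely continuous by lemma 5.2b). We may therefore integrate by parts:
$$\int\eta_s(\tau-p)\rho\le-2\sum_i\int\eta_s\,\partial_i(\varphi_i^h\rho)=2\sum_i\int(\ell_i\partial_i\eta_s)\Psi_i^h\rho\le\frac{2pd_p}{s}.$$
Monotone convergence gives $E[\tau\mid R]\le p$. □

**Corollary 4.1.** *For $p=2$ and $h(y)=\sqrt y$, the estimator $\hat\Sigma^h$ is minimax.*

*Proof.* The two sums in $J$ are $-c_1h_1h_2/(h_1+h_2)^2$ and $c_1h_1h_2/(h_1+h_2)^2$. □

As Perron notes, this estimator is the orthogonal average of $\hat\Sigma^M$.

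**Corollary 4.2.** *Every differentiable $h$ with $h(y)/y$ nondecreasing gives a minimax $\hat\Sigma^h$.*

*Proof.* Here $h'\ge0$, so $\partial_i\Psi_i^h\le0$ by lemma 5.2a). Also $\kappa_{ij}\ge0$ and $(\ell_ih_j-\ell_jh_i)/(\ell_i-\ell_j)\le0$. Hence $J\le0$. □

## 5. Appendix

Fix $x\in(0,\infty)^p$ and $i\ne j$. Write $e_r=e_r(x)$, $g_r=e_r(x_{(i)})$ and $f_r=e_r(x_{(ij)})$. Sorting the monomials according to whether they contain a given variable, we have for all integers $r$
$$e_r=g_r+x_ig_{r-1},\qquad g_r=f_r+x_jf_{r-1}. \tag{5.1}$$
The following quantities are unchanged when $i$ and $j$ are exchanged:
$$\alpha_k=f_{k-1}^2-f_kf_{k-2},\qquad \beta_k=f_{k-1}f_{k-2}-f_kf_{k-3},\qquad \gamma_k=f_{k-2}^2-f_{k-1}f_{k-3}.$$

**Lemma 5.1.**

a) $u_{ik}=(f_k+x_jf_{k-1})/e_k$.

b) $w_{ik}=x_i(\alpha_k+\beta_kx_j+\gamma_kx_j^2)/(e_{k-1}e_k)$. *Moreover $\alpha_k,\beta_k,\gamma_k\ge0$, $\alpha_1>0$ and $\gamma_p>0$.*

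*Proof.* Part a) is the second relation in (5.1). The first relation gives
$$e_{k-1}e_kw_{ik}=g_{k-1}e_k-g_ke_{k-1}=x_i(g_{k-1}^2-g_kg_{k-2}),$$
and the second gives, for every integer $k$,
$$g_{k-1}^2-g_kg_{k-2}=\alpha_k+\beta_kx_j+\gamma_kx_j^2. \tag{5.2}$$
This proves the formula in b). Clearly $\alpha_1=1$ and $\gamma_p=f_{p-2}^2>0$.

The remaining signs come from the usual induction for the weak form of Newton's inequalities. Suppose that $f_r^2\ge f_{r+1}f_{r-1}$ for all $r$, as is the case for an empty list of variables. Then $\alpha_k,\gamma_k\ge0$. Also $\beta_k\ge0$. This is clear if $f_kf_{k-3}=0$. Otherwise $f_{k-3},\dots,f_k$ are positive, and we multiply $f_{k-1}^2\ge f_kf_{k-2}$ by $f_{k-2}^2\ge f_{k-1}f_{k-3}$ and cancel $f_{k-1}f_{k-2}$. By (5.2), the supposition is preserved when a positive variable is adjoined. It therefore holds for every list of positive variables. □

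The next lemma is used only in section 4.

**Lemma 5.2.** *Let $d$ be given by (1.2).*

a) $\partial\Psi_i/\partial x_i<0$.

b) *Under the hypotheses of theorem 4.4, $h$ is locally absolutely continuous.*

*Proof.* a) By (2.1) and (5.1), $\partial\Psi_i/\partial x_i=-\sum_{k=1}^{p-1}c_kg_kg_{k-1}/e_k^2$.

b) Let $\ell_1$ range over a compact interval of $(0,\infty)$, and fix distinct $\ell_2,\dots,\ell_p$ outside it. The term $\ell_1\partial_1\Psi_1^h$ of $J$ is $h'(\ell_1)$ times a negative continuous function of $\ell_1$. All the other terms are continuous in $\ell_1$. So $J\le0$ gives $h'\ge-K$ on the interval, for some constant $K$. Then $h(y)+Ky$ is nondecreasing there, and $h'$ is integrable. An everywhere differentiable function with integrable derivative is absolutely continuous (Rudin 1987, theorem 7.21). □
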